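# Constant-factor adaptive algorithms for the cut norm and for modularity in dynamic bipartite scale-free networks

Claude

*Autonomous unpublished manuscript*

**Abstract** We introduce ANCHOR, a randomized algorithm that maintains a constant-factor approximation of the cut norm of a changing matrix. For every fixed $\epsilon>0$, it handles arbitrary entry changes in an $n\times n$ matrix of polynomially bounded integers, of either sign, in $O(n^\epsilon)$ amortized time. The factor is $2^{O(1/\epsilon^2)}$ and there is no additive error. The changes must not depend on the algorithm's random choices. Within the same time per edge change, we maintain a community structure whose expected modularity is a constant fraction of the optimum, in any bipartite network whose maximum degree is at most a small constant times its number of non-isolated nodes. This covers all large bipartite power-law networks with exponent $\gamma>1$, with a factor independent of $\gamma$. For non-bipartite networks under the same degree bound, we approximate the difference between the largest and the smallest modularity.

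**Keywords** Adaptive approximation algorithm · Cut norm · Modularity · Dynamic networks

## 1 Introduction

Networks that link users to products, authors to papers, or people to each other change continually, and their communities change with them. The standard measure of a community structure is *modularity* (Newman 2006). An *adaptive* algorithm should keep modularity near its maximum while spending time nearly proportional to the number of changes.

Dinh et al. (2013) gave the first such algorithm with an approximation guarantee. On power-law networks with exponent $\gamma>2$, its factor is about $\zeta(\gamma)/\zeta(\gamma-1)$. Their proof finds a structure of constant modularity and compares it with the upper bound $1$. The factor tends to zero as $\gamma$ approaches $2$, where the average degree becomes unbounded.

Beyond that point the optimum itself may be tiny. For example, a binomial random graph of average degree $d$ has modularity $\Theta(d^{-1/2})$ (McDiarmid and Skerman 2020). A multiplicative guarantee must then track a small difference between two large quantities. Dynamic sparsifiers (Abraham et al. 2016) give additive errors, which can exceed that difference. Periodic recomputation costs about $1/Q_{\rm opt}$ per change, which can be a power of $n$.

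The underlying task is to maintain the *cut norm* of a matrix with entries of both signs. We solve this task and apply the solution to modularity. All results assume that the changes are fixed in advance, and all time bounds are amortized.

- **Cut norm (Theorem 1).** For polynomially bounded integer matrices, we maintain a $2^{O(1/\epsilon^2)}$-approximation in $O(n^\epsilon)$ time per entry change. Alternatively, both the factor and the time can be made $\exp(O(\log^{2/3}n))$.
- **Bipartite networks (Theorem 2 and Corollary 1).** Suppose the maximum degree is at most a small constant times the number of non-isolated nodes. Then we maintain a constant fraction of the maximum modularity, in expectation, in $O(n^\epsilon)$ time per edge change. This holds for Newman's and for Barber's modularity, and includes large bipartite power-law networks of every exponent $\gamma>1$.
- **General networks (Theorem 2).** Under the same degree and time bounds, we maintain two structures whose modularities differ, in expectation, by a constant fraction of the largest possible difference.

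We do not obtain a constant factor for the maximum modularity of arbitrary non-bipartite networks with $\gamma\le2$.

*Related work.* Modularity has no multiplicative approximation in weighted graphs or multigraphs unless P = NP (Dinh et al. 2015). It can be approximated with additive error $0.42084$ (Kawase et al. 2021), recently improved to $0.3790$ (García-Soriano and Miyauchi 2026). For static power-law networks with $1<\gamma\le2$, Dinh and Thai (2013) obtain a logarithmic factor. Barber's (2007) bipartite modularity is NP-hard to maximize (Miyauchi and Sukegawa 2015). Dynamic heuristics are surveyed by Hanauer et al. (2021).

The cut norm was introduced by Frieze and Kannan (1999). Alon and Naor (2006) gave a static constant-factor approximation and ruled out an approximation scheme unless P = NP. We know of no earlier multiplicative dynamic algorithm for it with $O(n^\epsilon)$ update time. The closest dynamic results concern the top eigenvalue. It can be maintained to high accuracy in $O(n^{1.407})$ time per entry change (van den Brand et al. 2019). For positive semidefinite matrices under decreasing rank-one updates, polylogarithmic time per nonzero of the update vector suffices (Adil and Saranurak 2024).

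Several of our ingredients are known:

- The anchor step is the minimum-norm step of Frank and Wolfe (1956) and Gilbert (1966), with a $p$-norm potential as in Grove et al. (2001).
- Diagonal certificates come from Grothendieck factorization, made algorithmic by Tropp (2009).
- We sketch matrix functions as in Arora and Kale (2007), and round by truncation as in Alon and Naor (2006) and Charikar and Wirth (2004).
- Regularized solutions are used to limit recomputation in decremental matching (Jambulapati et al. 2022).
- Rebuilding at several time scales goes back to Bentley and Saxe (1980). Lazy rebuilding is used by Gupta and Peng (2013).

Our contribution is a recursion that creates a decreasing potential under arbitrary, non-monotone changes, and that works for the cut norm although this norm is not smooth.

*Organization.* Section 2 contains definitions and basic inequalities. Section 3 describes the algorithm and bounds its running time. Section 4 derives the approximation factors, and Sect. 5 concludes.

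## 2 Preliminaries

### 2.1 Network model

Networks are simple and undirected, with node names in $\{1,\dots,n\}$. We write $m\ge1$ for the number of edges, $k_i$ for the degree of node $i$, and $k_{\max}$ for the maximum degree. In a bipartite network, each node belongs to a fixed, known side.

### 2.2 Community structure and quality measurement

For a real matrix $X$, let
$$\|X\|=\max\{y^\top Xz:\ y_i,z_j\in\{-1,1\}\}.$$
This lies between the cut norm $\max_{S,S'}|\sum_{i\in S,j\in S'}X_{ij}|$ and four times the cut norm, so we work with $\|X\|$ throughout.

A community structure $\mathcal C$ is a partition of the nodes. Put $\delta_{ij}=1$ if $i$ and $j$ share a community, and $\delta_{ij}=0$ otherwise. We use two *modularity matrices* $B$.

- In a general network with adjacency matrix $A$, let $B_{ij}=A_{ij}-k_ik_j/(2m)$. Newman's modularity is $Q(\mathcal C)=\frac1{2m}\sum B_{ij}\delta_{ij}$.
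- In a bipartite network, let $i$ range over the first side and $j$ over the second, and let $B_{ij}=A_{ij}-k_ik_j/m$. Barber's modularity is $Q_{\rm b}(\mathcal C)=\frac1m\sum B_{ij}\delta_{ij}$.

Both matrices have zero row and column sums. Giving each community an independent random sign shows that
$$\Big|\sum B_{ij}\delta_{ij}\Big|\le\|B\|.\tag{1}$$
In a bipartite network, let $\mathrm{vol}_1(C)$ and $\mathrm{vol}_2(C)$ be the total degrees of a community $C$ on the two sides. Expanding the definitions gives
$$Q(\mathcal C)=Q_{\rm b}(\mathcal C)-\sum_{C\in\mathcal C}\frac{(\mathrm{vol}_1(C)-\mathrm{vol}_2(C))^2}{4m^2}.\tag{2}$$

### 2.3 Dynamic model

A dynamic network is a sequence of snapshots $G^{(0)},G^{(1)},\dots$, presented through the sets $\Delta E^{(t)}$ of inserted and deleted edges. Snapshot $t$ has $m_t$ edges and $n_t$ non-isolated nodes.

A dynamic matrix is a sequence $X_0,X_1,\dots$ of symmetric $n\times n$ matrices. A matrix has *size* $c$ if it is described as a sparse matrix plus $O(1)$ rank-one matrices, using at most $c$ nonzero numbers in all. The matrix $X_0$ has size $c_0\ge 1$, and the *increment* $X_t-X_{t-1}$ arrives with size $c_t\ge1$. We assume that $X_t$ is available with size $O(\min(M,c_0+\dots+c_t))$, for a known bound $M$. For single entry changes, $c_t=O(1)$ and $M$ bounds the number of nonzero entries.

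All sequences have length polynomial in $n$ and are fixed in advance, but are revealed one step at a time. Real arithmetic and random sampling have unit cost.

### 2.4 Certificates and witnesses

We write $\|\cdot\|_p$ for the Schatten $p$-norm, so that $\|\cdot\|_1$ is the trace norm, and $\|\cdot\|_{\rm op}$ for the operator norm. For a vector $w\ge0$, put $|w|=\sum w_i$ and $W=\mathrm{diag}(w)$. For symmetric $X$, we write $X\sqsubseteq w$ if
$$|y^\top Xy|\le\textstyle\sum_i w_iy_i^2\quad\text{for all }y.$$
Such a $w$ is a *certificate* for $X$.

For a pair $\omega=(Y,Z)$ of matrices with rows $Y_1,\dots,Y_n$ and $Z_1,\dots,Z_n$, define
$$\langle X,\omega\rangle=\mathrm{tr}(Y^\top XZ),\qquad w(\omega)=\tfrac12\textstyle\sum_i w_i\big(\|Y_i\|_2^2+\|Z_i\|_2^2\big).$$
The pair is a *witness* if all its rows have length at most $1$.

For even $p\ge4$, a symmetric matrix $a$ and $w>0$, put $T(a,w)=\mathrm{tr}\,(W^{-1/2}aW^{-1/2})^p$.

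**Lemma 1** *Let $X,N,H,a$ be symmetric.*

1. *If $X\sqsubseteq w$, then $\|Y^\top XZ\|_1\le\|W^{1/2}Y\|_2\|W^{1/2}Z\|_2\le w(\omega)$. Hence $|\langle X,\omega\rangle|\le w(\omega)$ and $\|X\|\le|w|$.*
2. *If $\|H\|_p\le\tau\|N\|_p$ and $\tau p\le1$, then $\mathrm{tr}(N+H)^p\le(1+\tau^2p^2)\,\mathrm{tr}N^p+p\,\mathrm{tr}(N^{p-1}H)$.*
3. *If $w\le\mu w'$, then $T(a,w')\le\mu^pT(a,w)$.*
4. *If $H\sqsubseteq f$, then $T(a+H,w+f)\le T(a,w)+2n$.*

*Proof* For part 1, write $X=W^{1/2}X'W^{1/2}$ with $\|X'\|_{\rm op}\le1$ and apply Hölder's inequality.

For part 2, expand the power. By Hölder's inequality, the terms with exactly $j$ factors $H$ total at most $\binom pj\tau^j\,\mathrm{tr}N^p$. Moreover $\sum_{j\ge2}(\tau p)^j/j!\le\tau^2p^2$.

In part 3, passing from $w$ to $w'$ multiplies the normalized matrix on both sides by a diagonal matrix of operator norm at most $\sqrt\mu$.

For part 4, every $y\ne0$ satisfies
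$$\frac{y^\top(a+H)y}{\sum(w_i+f_i)y_i^2}\le\max\Big(\frac{y^\top ay}{\sum w_iy_i^2},\,1\Big).$$
By the Courant–Fischer theorem, each eigenvalue of the new normalized matrix is at most the larger of $1$ and the corresponding old eigenvalue. So the contribution of the positive eigenvalues grows by at most $n$. The same argument applies to the negative ones. ∎

## 3 ANCHOR: adaptive algorithm for the cut norm

### 3.1 Anchoring principle

Keep an *anchor* $a$, which is an average of recent snapshots, together with a good witness for $a$. The residual $X_t-a$ involves only recent changes, so it is a smaller instance and can be handled recursively.

If the residual has much larger norm than $a$, its witness also serves for $X_t$. If the anchor's witness still scores well on $X_t$, we have another candidate answer. When both fail, $X_t$ is not far from $a$ and lies in a direction in which the norm of $a$ decreases. For a smooth norm, a short step towards $X_t$ then shrinks the anchor by a definite fraction. Failures are therefore rare, however the snapshots rise and fall.

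The cut norm is not smooth. On diagonal matrices it behaves like the $\ell_1$ norm, and averaging need not reduce it. We therefore attach a certificate $w$ to the anchor, and use a potential that is smooth in directions bounded by a multiple of $w$. The recursive call receives a multiple of $w$ as a *baseline* and measures only the part of the residual that exceeds it. A large excess yields a witness. A small excess can be absorbed into $w$.

### 3.2 Algorithm descriptions

Fix a number of levels $1\le\ell\le\sqrt{\log n}$, and let $b=M^{1/\ell}$. Put $\alpha_0=\beta_0=1$ and
$$\kappa_r=3\alpha_{r-1},\quad\alpha_r=10(\kappa_r+2),\quad\beta_r=10^5\kappa_r^2\beta_{r-1},\quad\xi_r=\frac1{100\kappa_r},\quad F=\frac{6n}{\xi_\ell^2}.$$
Thus $\kappa_r\ge3$, $\alpha_\ell=2^{O(\ell)}$ and $\beta_\ell=2^{O(\ell^2)}$. Let $\Lambda=n^{O(1)}$ be a known upper bound on $2\max_t\|X_t\|_{\rm op}$. Choose an even $p=O(\log n)$ with $p\ge4$ and $2^p\ge pn(\Lambda+1)$.

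Level $r$ has an input $D$ and a baseline $\lambda\ge\mathbf 1$. It stores a symmetric anchor $a$ and a vector $u\ge0$. Dropping the level index, we write
$$w=10\lambda+u,\quad N=W^{-1/2}aW^{-1/2},\quad T=\mathrm{tr}N^p,\quad U=|u|,\quad\Phi=U+T/p.$$

Level $\ell$ has input $X_t$ and baseline $\mathbf 1$. Level $r$ gives level $r-1$ the input $D-a$ and the baseline $3w$. A *run* of a level lasts from one restart to the next. During a run, its baseline and all higher anchors stay fixed.

**Algorithm 1. ANCHOR**

1. RESTART($\ell$), and output ANSWER($\ell$).
2. For each $t=1,2,\dots$:
   - Let $r$ be the highest level whose current run has received increments of total size at least $b^{r-1}$.
   - RESTART($r$), and output ANSWER($\ell$).

**Algorithm 2. RESTART($r$)**

1. Set $a=D$.
2. Set $u_i=\Lambda$ on the indices occurring in the description of $D$, and $u_i=0$ elsewhere.
3. BALANCE($r$).

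A *sketch* is a fresh $n\times s$ matrix $\Gamma$ of independent $\mathcal N(0,1/s)$ entries, where $s=O(\xi_\ell^{-2}\log n)$.

**Algorithm 3. BALANCE($r$)**

1. Draw a sketch $\Gamma$. Let $q_i$ be the squared length of row $i$ of $N^{p/2}\Gamma$. Put $\tilde T=\sum q_i$ and $S=\{i:q_i>4w_i\}$.
2. If $U+\tilde T\le F$, call the level *dormant* for the rest of the run, set $\omega=0$, and go to 6.
3. (*Shrink*) If $U>4\tilde T$, multiply $u$ by $1-1/(4p)$ and go to 1.
4. (*Raise*) If $\sum_{i\in S}q_i>\xi^2\tilde T$, increase $u$ so that $w_i$ is multiplied by $(1-\theta)^{-2}$ for each $i\in S$, where $\theta=\xi^2/(40p)$, and go to 1.
5. Call the level *balanced*. Let $\Pi$ project onto the coordinates outside $S$, and define
$$\omega^\circ=(Y^\circ,Z^\circ)=\big(W^{-1/2}\Pi N^{p/2},\ W^{-1/2}\Pi N^{p/2-1}\big).$$
Draw a new sketch $\Gamma$ and store $\omega=(Y^\circ\Gamma/\sqrt6,\ Z^\circ\Gamma/\sqrt6)$.
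6. If $r>1$, RESTART($r-1$).

**Algorithm 4. ANSWER($r$)**

1. If $r=0$, return $(0,0,0)$.
2. Let $(\omega',V',e')=$ ANSWER($r-1$) and $V_{\rm own}=\langle D,\omega\rangle-\lambda(\omega)$.
3. (*Move*) If the level is balanced, $V_{\rm own}<\tilde T/50$ and $|e'|\le\tilde T/(10^4\kappa)$, do the following with $\eta=1/(40\kappa^2p)$. Set
$$a\leftarrow a+\eta(D-a),\qquad u\leftarrow u+81\kappa\eta\,e',$$
call BALANCE($r$), and go to 2.
4. Return whichever of $(\omega,V_{\rm own})$ and $(\omega',V')$ has the larger value, together with $e=(\kappa+2)u+e'$.

Level 1 restarts at every snapshot, so the input of level 0 is always zero.

*Accuracy of the sketches.* For a fixed square matrix $H$, we have
$$|\mathrm{tr}(\Gamma^\top H\Gamma)-\mathrm{tr}H|\le\xi\|H\|_1\tag{3}$$
except with probability $2ne^{-s\xi^2/8}$. To see this, diagonalize the symmetric part of $H$ and apply the chi-square tail bound to each eigenvector.

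We need (3) for the squared row lengths in lines 1 and 5 of BALANCE. We also need it for $H=Y^{\circ\top}DZ^\circ$, where $D$ is any snapshot minus the current higher anchors. The snapshots are fixed in advance, so all these matrices are determined before $\Gamma$ is drawn.

We stop the algorithm if a run exceeds the step bound in Lemma 3 below. Only polynomially many sketches are then drawn. By a union bound, all the required estimates hold with probability $1-n^{-c}$, for any desired constant $c$. Lemmas 2 and 3 assume this event.

**Lemma 2** *ANSWER($r$) returns a witness $\hat\omega$, a number $V\ge0$ and a vector $e\ge0$ such that*

1. $\langle D,\hat\omega\rangle-\lambda(\hat\omega)\ge V$;
2. $D\sqsubseteq\alpha_r\lambda+e$;
3. $|e|\le\beta_r(V+F)$.

### 3.3 Progress of a level

**Lemma 3** *Each shrink, raise or move at level $r$ multiplies $\Phi$ by at most $1-\xi^4/(500p)$. Consequently $a\sqsubseteq2w$ at all times, and a run contains at most $J=\lceil500p^2/\xi_\ell^4\rceil$ such steps.*

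We prove Lemmas 2 and 3 together by induction on $r$. Lemma 2 is trivial for $r=0$. Assume it for level $r-1$.

*Proof of Lemma 3* After line 2 of RESTART, $\|N\|_{\rm op}\le1$, so $p\Phi\le pn(\Lambda+1)\le2^p$. As long as $\Phi$ has not increased, we have $T\le2^p$ and hence $a\sqsubseteq2w$. After $J$ steps with the claimed decrease, we would have $p\Phi<1$, and the level would be dormant. It remains to prove the decrease.

Write $P=N^p$ and $P(S)=\sum_{i\in S}P_{ii}$. By (3), each $q_i$ is within $1\%$ of $P_{ii}$.

*Shrink.* Here $U>3.96T$. By Lemma 1(3), $T$ grows by a factor of at most $(1-1/(4p))^{-p}\le4/3$. So $\Phi$ changes by at most
$$-\frac U{4p}+\frac T{3p}\le-\frac{\Phi}{10p}.$$

In the other two cases $U\le4\tilde T$, so $\Phi\le6T$.

*Raise.* Let $\Pi_S$ project onto the coordinates in $S$. The new normalized matrix is $N+H$, where
$$H=-\theta(\Pi_SN+N\Pi_S)+\theta^2\Pi_SN\Pi_S.$$
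We have $\|H\|_p\le3\theta\|N\|_p$ and $\mathrm{tr}(N^{p-1}H)\le-2\theta P(S)+\theta^2T$. By Lemma 1(2), $T/p$ changes by at most $-2\theta P(S)+10p\theta^2T$. Meanwhile $U$ grows by at most $3\theta\sum_{i\in S}w_i\le\theta P(S)$. Since $P(S)\ge0.98\xi^2T$, the change in $\Phi$ is at most
$$-\theta\big(P(S)-\xi^2T/4\big)\le-\frac{\xi^4T}{80p}\le-\frac{\xi^4\Phi}{480p}.$$

*Move.* We divide this case into four parts.

**(i) Properties of a balanced level.** The tests in lines 2–4 of BALANCE have all failed. Therefore
$$n\le\xi^2T,\qquad P(S)\le1.03\,\xi^2T,\qquad P_{ii}\le4.05\,w_i\quad(i\notin S).$$
The scalar inequality $x^{p-2}\le x^p+1$ gives $(N^{p-2})_{ii}\le P_{ii}+1$. Hence the rows of $\omega^\circ$ have squared length at most $5.05$, and $w(\omega^\circ)\le T+n/2\le1.01T$. By (3), $\omega$ is a witness and $w(\omega)\le0.171T$.

For symmetric $H$, put $\bar H=W^{-1/2}HW^{-1/2}$ and $\nabla(H)=\mathrm{tr}(N^{p-1}\bar H)$. Then $\nabla(a)=T$ and $\langle H,\omega^\circ\rangle=\mathrm{tr}(\Pi N^{p-1}\Pi\bar H)$. Since $N^{p-1}-\Pi N^{p-1}\Pi=\Pi_SN^{p-1}+\Pi N^{p-1}\Pi_S$,
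$$\|N^{p-1}-\Pi N^{p-1}\Pi\|_1\le\sqrt{P(S)(T+n)}+\sqrt{T(P(S)+n)}\le3\xi T.$$
Consequently, for any scalar $\mu\ge0$,
$$H\sqsubseteq\mu w\quad\Longrightarrow\quad|\nabla(H)-\langle H,\omega^\circ\rangle|\le3\mu\xi T.\tag{4}$$
Taking $H=a$ and $\mu=2$ gives $\langle a,\omega^\circ\rangle\ge0.98T$.

**(ii) Splitting the residual.** Let $R=D-a$. Lemma 2 for level $r-1$, whose baseline is $3w$, gives $R\sqsubseteq\kappa w+e'$.

Let $I=\{i:e'_i>\kappa w_i\}$. Obtain $R_1$ from $R$ by zeroing the rows and columns in $I$, and put $R_2=R-R_1$. The certificate $\kappa w+e'$ is at most $2\kappa w$ outside $I$ and at most $2e'$ on $I$. In particular, $R_1\sqsubseteq2\kappa w$.

Write any vector as $y=y'+y''$, with $y''$ supported on $I$ and $y'$ outside it. Then
$$|y^\top R_2y|\le2|y'^\top Ry''|+|y''^\top Ry''|\le4\sqrt{\kappa\textstyle\sum w_iy_i^2\cdot\sum e'_iy_i^2}+2\textstyle\sum e'_iy_i^2.$$
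By the arithmetic–geometric mean inequality and $80\kappa+2\le81\kappa$,
$$R_2\sqsubseteq f:=w/20+81\kappa e'.$$
The test on $|e'|$ now gives
$$|\langle R_2,\omega^\circ\rangle|\le f(\omega^\circ)\le1.01T/20+81\kappa\cdot5.05|e'|\le0.1T.$$

**(iii) $R_1$ is a descent direction.** Since $\lambda\le w/10$, the test on $V_{\rm own}$ gives
$$6\langle D,\omega\rangle\le6\big(\tilde T/50+w(\omega)/10\big)\le0.23T.$$
Also $D\sqsubseteq(\kappa+2)w+e'$, so Lemma 1(1) gives
$$\|Y^{\circ\top}DZ^\circ\|_1\le1.01(\kappa+2)T+5.05|e'|\le2\kappa T.$$
By (3), $\langle D,\omega^\circ\rangle\le0.23T+2\kappa\xi T=0.25T$. Apply (4) to $R_1=D-a-R_2$ with $\mu=2\kappa$:
$$\nabla(R_1)\le(0.25-0.98+0.1+0.06)\,T\le-T/2.$$

**(iv) Taking the step.** Since $T\ge n$, we have $\|\bar R_1\|_p\le2\kappa n^{1/p}\le2\kappa\|N\|_p$. Apply Lemma 1(2) with $\tau=2\kappa\eta$, for which $\tau^2p^2=p\eta/10$:
$$T(a+\eta R_1,w)\le(1-0.4p\eta)\,T.$$
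Next, $2n\le2\xi^2T\le0.01p\eta T$, so Lemma 1(4) gives
$$T(a+\eta R,\,w+\eta f)\le(1-0.39p\eta)\,T.$$
The new weights $w'=w+81\kappa\eta e'$ satisfy $w+\eta f\le(1+\eta/20)w'$. By Lemma 1(3) and $p\eta\le1/360$,
$$T(a+\eta R,w')\le e^{0.05p\eta}(1-0.39p\eta)\,T\le(1-0.3p\eta)\,T.$$
Finally, $U$ grows by $81\kappa\eta|e'|\le0.01\eta T$. Thus $\Phi$ decreases by at least $\eta T/4\ge\eta\Phi/24\ge\xi^4\Phi/(500p)$. ∎

*Proof of Lemma 2* The call terminates by Lemma 3. The stored $\omega$ is zero in a dormant level and is a witness in a balanced level, by (i). Also $V\ge V'\ge0$.

Property 1 holds for $(\omega,V_{\rm own})$ by definition. For $(\omega',V')$, induction and $a\sqsubseteq2w$ give
$$\langle D,\omega'\rangle\ge\langle D-a,\omega'\rangle-2w(\omega')\ge V'+w(\omega')\ge V'+\lambda(\omega').$$

Property 2 follows from $D\sqsubseteq(\kappa+2)w+e'=\alpha_r\lambda+e$.

For property 3, induction gives $|e'|\le\beta_{r-1}(V+F)$. A dormant level has $U\le F$. A balanced level has $U\le4\tilde T$, and since it did not move, either $\tilde T\le50V$ or $\tilde T<10^4\kappa|e'|$. In all cases $U\le4\cdot10^4\kappa\beta_{r-1}(V+F)$. Hence
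$$|e|=(\kappa+2)U+|e'|\le10^5\kappa^2\beta_{r-1}(V+F).\qquad∎$$

### 3.4 Time complexity

Let $L$ denote any factor of the form $(2^\ell\log n)^{O(\ell)}$, and put $c_{\rm tot}=\sum_{t\ge0}c_t$.

**Lemma 4** *ANCHOR takes total time $L\,M^{1/\ell}c_{\rm tot}$.*

*Proof* The residual $D-a$ of a level is zero at a restart. It gains each new increment and is multiplied by $1-\eta$ in a move. So it is a linear combination of the increments of the current run, and we store it in that form.

For $r<\ell$, the input and anchor of level $r$ are therefore combinations of the increments in the current run of level $r+1$. These have total size below $b^r$. At level $\ell$, the input and anchor consist of one stored snapshot and the increments of the current run. Thus the matrices of level $r$ have descriptions of length $O(\min(b^r,c_{\rm tot}))$.

The vectors $u$ and $e'$ and the rows of $\omega$ vanish outside the indices in these descriptions. We store only the relevant coordinates, and draw only the relevant rows of $\Gamma$. A coordinate of $\lambda$ is computed from the higher levels with $O(\ell)$ dictionary lookups.

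Each step needs $O(ps)$ matrix–vector products; no matrix power is formed explicitly. A run of level $r$ therefore costs $L\min(b^r,c_{\rm tot})$, excluding lower levels.

Each increment updates the numbers $V_{\rm own}$ of all levels in time $Lc_t$. ANSWER passes witnesses by pointer and passes only the sum $|e|$. The vector $e'$ is assembled only for a move. So a call that makes no move costs $O(1)$ per level.

Let $\mathrm{runs}_r$ count the runs of level $r$. A restart is caused either by the schedule or by the level above. Hence
$$\mathrm{runs}_\ell\le1+\frac{c_{\rm tot}}{b^{\ell-1}},\qquad\mathrm{runs}_r\le\frac{c_{\rm tot}}{b^{r-1}}+(J+1)\,\mathrm{runs}_{r+1}.$$
As $J=2^{O(\ell)}\log^2n$, this gives $\mathrm{runs}_r\le L(1+c_{\rm tot}/b^{r-1})$. Multiplying by the cost of a run and summing over $r$ proves the lemma. ∎

## 4 Adaptive approximation factors

### 4.1 Matrices with entries of both signs

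**Theorem 1** *Let $1\le\ell\le\sqrt{\log n}$. Consider a dynamic matrix as in Sect. 2.3, fixed in advance, whose nonzero entries have absolute values between $n^{-O(1)}$ and $n^{O(1)}$. For some $K=2^{O(\ell^2)}$, one can maintain a number $\nu_t$ and sign vectors $y,z$ such that:*

1. *with high probability, $\|X_t\|\le\nu_t\le K\|X_t\|$ for all $t$;*
2. *at each time $t$, $\mathbb E[y^\top X_tz]\ge\|X_t\|/K$.*

*The total time is $L\,M^{1/\ell}c_{\rm tot}$. Any coordinate of $y$ or $z$ can be read in time $L$.*

*Proof* Write $\alpha=\alpha_\ell$ and $\beta=\beta_\ell$. Scale the input by a polynomial factor so that every nonzero entry has absolute value at least $2(\alpha n+\beta F)$. Assume for now that the sketches are accurate.

Let $((Y,Z),V,e)$ be the output at time $t$. Put $w^*=\alpha\mathbf 1+e$ and $\nu=|w^*|$. By Lemma 2, $X_t\sqsubseteq w^*$. If $X_t\ne0$, then
$$\|X_t\|\le\nu\le\beta V+\alpha n+\beta F\le\beta V+\|X_t\|/2,$$
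so $0<\nu\le2\beta V$. If $X_t=0$, then $V=0$. We report $\nu_t=\nu$ if $V>0$, and $\nu_t=0$ otherwise. Both claims are trivial for $X_t=0$, so suppose $X_t\ne0$.

Let $g$ be an independent standard Gaussian vector, and put $\phi=Yg$ and $\psi=Zg$. Then $\mathbb E[\phi^\top X_t\psi]\ge V$, and every coordinate has variance at most $1$. Clip the coordinates to $[-h,h]$, where $h^2=4\ln(8\beta)$, to obtain $\bar\phi$ and $\bar\psi$.

The part removed from each coordinate has second moment at most $e^{-h^2/2}$. Apply Lemma 1(1) and the Cauchy–Schwarz inequality to the two terms of
$$\phi^\top X_t\psi-\bar\phi^\top X_t\bar\psi=(\phi-\bar\phi)^\top X_t\psi+\bar\phi^\top X_t(\psi-\bar\psi).$$
This gives
$$\mathbb E[\bar\phi^\top X_t\bar\psi]\ge V-2\nu e^{-h^2/4}\ge V/2.$$

Choose independent signs $y_i$ and $z_j$ with means $\bar\phi_i/h$ and $\bar\psi_j/h$. Then $\mathbb E[y^\top X_tz]\ge\nu/(4\beta h^2)$. In particular $\nu\le4\beta h^2\|X_t\|$.

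Take $K=8\beta h^2$. Inaccurate sketches lower the expectation by at most $2n^{-c}\|X_t\|$, which is below $\|X_t\|/K$ for a large constant $c$. This proves both claims.

Each sign is computed on demand from one row of the witness, the vector $g$, and a stored random threshold. The total time is given by Lemma 4. ∎

A rectangular or non-symmetric matrix $B$ is handled through $X=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}$. Here $\|X\|=2\|B\|$, and $y^\top Xz$ is the sum of two bilinear forms in $B$. Choosing one of them at random preserves the factor $K$.

For entry changes, take $M=O(n^2)$. Then $\ell=\lceil3/\epsilon\rceil$ gives factor $2^{O(1/\epsilon^2)}$ and amortized time $O(n^\epsilon)$. The choice $\ell=\lceil\log^{1/3}n\rceil$ makes both $\exp(O(\log^{2/3}n))$.

### 4.2 Networks without giant hubs

One edge change can alter every entry of the modularity matrix, so we pass changes to ANCHOR in batches. The next lemma shows that batches of order $n_t$ are harmless. Its proof applies the following rule of Dinh et al. (2013) to nodes of every degree.

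**Lemma 5** *If $k_{\max}\le n_t/4$, then either modularity matrix satisfies $\|B\|\ge n_t/4$.*

*Proof* After transposing if necessary, at least $n_t/2$ rows correspond to non-isolated nodes. Let each such node $i$ follow a neighbor $j(i)$. Choose the signs $z$ uniformly at random and put $y_i=z_{j(i)}$. The other rows of $B$ are zero.

The denominator in the definition of $B$ is the sum of the row degrees. Hence
$$\mathbb E[y^\top Bz]=\sum_iB_{i,j(i)}\ge n_t/2-k_{\max}.\qquad∎$$

**Theorem 2** *For every fixed $\epsilon\in(0,1)$ there is $\rho=2^{-O(1/\epsilon^2)}$ with the following property. For a dynamic network fixed in advance, each of the following can be maintained explicitly in total time $O\big(n^\epsilon(m_0+\sum_t|\Delta E^{(t)}|)\big)$. The guarantees hold at every snapshot.*

1. *If all snapshots are bipartite with $k_{\max}\le n_t/4$: a structure $\mathcal C$ with $\mathbb E\,Q_{\rm b}(\mathcal C)\ge\rho\max Q_{\rm b}$.*
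2. *If all snapshots are bipartite with $k_{\max}\le\rho n_t$: a structure $\mathcal C$ with $\mathbb E\,Q(\mathcal C)\ge\rho\max Q$.*
3. *If all snapshots have $k_{\max}\le\rho n_t$: structures $\mathcal C^+$ and $\mathcal C^-$ with $\mathbb E[Q(\mathcal C^+)-Q(\mathcal C^-)]\ge\rho(\max Q-\min Q)$.*

*Proof* Take $K$ from Theorem 1 with $\ell=\lceil3/\epsilon\rceil$, and put $\rho=1/(64K)$. Use the bipartite matrix $B$ in parts 1 and 2, and the general one in part 3. Let $\Psi$ be $m$ times the objective of the part in question. By (1) and (2), every solution has $\Psi\le\|B\|$.

*Checkpoints.* Snapshot 0 is a checkpoint. If the last checkpoint is $t'$, the next is the first snapshot $t$ by which $j\ge n_{t'}/(800K)$ further edge changes have occurred. Only the matrices of checkpoints are passed to ANCHOR. They do not depend on its random choices.

An increment consists of $O(j)$ entries and $O(1)$ rank-one terms. Since $n_t\le n_{t'}+2j$, its size is $O(j+n_{t'}+n_t)=O(Kj)$. Reading the signs of all non-isolated nodes takes time $Ln_t$. The time bound follows from Theorem 1.

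At a checkpoint we have signs with $\mathbb E[y^\top Bz]\ge\|B\|/K$. We convert them into a solution satisfying
$$\mathbb E\,\Psi\ge\|B\|/(16K).\tag{5}$$
In parts 2 and 3 we use $k_{\max}\le\|B\|/(4K)$, which follows from Lemma 5.

*Part 1.* Form two communities according to the signs. Since the entries of $B$ sum to zero, $\Psi=y^\top Bz/2$.

*Part 2.* Subtract from $y$ its degree-weighted mean and divide by two. Do the same for $z$. The resulting vectors $y',z'$ have entries in $[-1,1]$ and degree-weighted mean zero. Also $y'^\top Bz'=y^\top Bz/4$.

Round them independently to signs $\hat y,\hat z$ with these means, and form two communities. By (2),
$$\Psi=\frac{\hat y^\top B\hat z}2-\frac{\big(\sum_ik_i\hat y_i-\sum_jk_j\hat z_j\big)^2}{8m}.$$
The expression inside the square has mean zero and variance at most $2mk_{\max}$. Thus $\mathbb E\,\Psi\ge\|B\|/(8K)-k_{\max}/4$, which gives (5).

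*Part 3.* Put $x^\pm=(y\pm z)/2$. As $B$ is symmetric,
$$y^\top Bz=(x^+)^\top Bx^+-(x^-)^\top Bx^-.$$
Replace the zero coordinates of $x^\pm$ by independent random signs, and let $\mathcal C^\pm$ be the resulting two-community structures. This changes the expected difference by at most $\sum_i|B_{ii}|\le k_{\max}$. A sign vector $x$ has $mQ=x^\top Bx/4$. Hence $\mathbb E\,\Psi\ge(\|B\|/K-k_{\max})/4$, which gives (5).

*Between checkpoints.* We keep the solution unchanged, giving the label $+1$ to nodes that were isolated at the checkpoint.

For a fixed partition, both $mQ$ and $mQ_{\rm b}$ equal the number of internal edges minus a term $\sigma/m$, where $0\le\sigma\le m^2$. Inserting an edge increases $\sigma$ by between $0$ and $2m+1$. So one edge change alters either quantity by at most $3$, and alters $\Psi$ by at most $6$.

Let $B$ be the matrix of the last checkpoint $t'$. By Lemma 5, the value $\Psi$ of every solution has drifted by at most
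$$6n_{t'}/(800K)\le\|B\|/(32K).$$
Our solution therefore still has $\mathbb E\,\Psi\ge\|B\|/(32K)$, while the optimum is at most $2\|B\|$. ∎

### 4.3 Networks with power-law degree sequences

In the model of Aiello et al. (2000), snapshot $t$ has $\lfloor x_t/k^\gamma\rfloor$ nodes of each degree $k\ge1$, where $x_t$ is a scale parameter.

**Corollary 1** *Fix $\gamma>1$ and $\epsilon\in(0,1)$. Consider a dynamic bipartite network, fixed in advance, whose snapshots follow this model and are large enough in terms of $\gamma$ and $\epsilon$. Then Newman's modularity has an adaptive approximation algorithm with expected factor $2^{-O(1/\epsilon^2)}$, independent of $\gamma$, and amortized time $O(n^\epsilon)$ per edge change. The same holds for Barber's modularity.*

*Proof* Counting the nodes of degree one gives $x_t\le n_t+1$. Hence $k_{\max}\le(n_t+1)^{1/\gamma}\le\rho n_t$ for large $n_t$. Apply Theorem 2. ∎

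*Remarks.* Part 3 of Theorem 2 also approximates the maximum modularity of sufficiently assortative non-bipartite networks. If every division into two communities has $Q\ge-\frac\rho2\max Q$, then $\mathbb E\,Q(\mathcal C^+)\ge\frac\rho2\max Q$.

The degree bound in part 1 is used only between checkpoints. It can be dropped by making every snapshot a checkpoint, at an extra amortized cost of $O(n^{1+\epsilon})$ per snapshot.

## 5 Conclusion

For changes fixed in advance, the cut norm of a polynomially bounded integer matrix can be maintained within a constant factor in $O(n^\epsilon)$ amortized time. This gives an adaptive constant-factor guarantee, in expectation, for modularity in large bipartite scale-free networks of every exponent $\gamma>1$, however small the optimum is.

The constants are large and we have not tested the algorithm. For $\gamma$ well above $2$, the factor of Dinh et al. (2013) is far better.

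The main open case is the maximum modularity of arbitrary non-bipartite networks with $\gamma\le2$. There a large negative part of the modularity matrix can hide a smaller positive part, and a norm does not separate them. It also remains open whether a constant factor for the cut norm is possible with polylogarithmic update time, or when the changes depend on the algorithm's output.

## References

Abraham I, Durfee D, Koutis I, Krinninger S, Peng R (2016) On fully dynamic graph sparsifiers. In: FOCS

Adil D, Saranurak T (2024) Decremental $(1+\epsilon)$-approximate maximum eigenvector: dynamic power method. arXiv:2402.17929

Aiello W, Chung F, Lu L (2000) A random graph model for massive graphs. In: STOC

Alon N, Naor A (2006) Approximating the cut-norm via Grothendieck's inequality. SIAM J Comput 35(4):787–803

Arora S, Kale S (2007) A combinatorial, primal-dual approach to semidefinite programs. In: STOC

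Barber MJ (2007) Modularity and community detection in bipartite networks. Phys Rev E 76:066102

Bentley JL, Saxe JB (1980) Decomposable searching problems I: static-to-dynamic transformation. J Algorithms 1(4):301–358

Charikar M, Wirth A (2004) Maximizing quadratic programs: extending Grothendieck's inequality. In: FOCS

Dinh TN, Li X, Thai MT (2015) Network clustering via maximizing modularity: approximation algorithms and theoretical limits. In: ICDM. arXiv:1602.01016

Dinh TN, Nguyen NP, Alim MA, Thai MT (2013) A near-optimal adaptive algorithm for maximizing modularity in dynamic scale-free networks. J Comb Optim. doi:10.1007/s10878-013-9665-1

Dinh TN, Thai MT (2013) Community detection in scale-free networks: approximation algorithms for maximizing modularity. IEEE J Sel Areas Commun 31(6):997–1006

Frank M, Wolfe P (1956) An algorithm for quadratic programming. Naval Res Logist Q 3:95–110

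Frieze A, Kannan R (1999) Quick approximation to matrices and applications. Combinatorica 19(2):175–220

García-Soriano D, Miyauchi A (2026) Hermite brings a laptop: analyzing Frieze-Jerrum rounding yields improved approximations for clustering problems. arXiv:2609.35453

Gilbert EG (1966) An iterative procedure for computing the minimum of a quadratic form on a convex set. SIAM J Control 4(1):61–80

Grove AJ, Littlestone N, Schuurmans D (2001) General convergence results for linear discriminant updates. Mach Learn 43:173–210

Gupta M, Peng R (2013) Fully dynamic $(1+\epsilon)$-approximate matchings. In: FOCS

Hanauer K, Henzinger M, Schulz C (2021) Recent advances in fully dynamic graph algorithms. arXiv:2102.11169

Jambulapati A, Jin Y, Sidford A, Tian K (2022) Regularized box-simplex games and dynamic decremental bipartite matching. In: ICALP

Kawase Y, Matsui T, Miyauchi A (2021) Additive approximation algorithms for modularity maximization. J Comput Syst Sci 117:182–201

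McDiarmid C, Skerman F (2020) Modularity of Erdős–Rényi random graphs. Random Struct Algorithms 57(1):211–243

Miyauchi A, Sukegawa N (2015) Maximizing Barber's bipartite modularity is also hard. Optim Lett 9:897–913

Newman MEJ (2006) Modularity and community structure in networks. Proc Natl Acad Sci USA 103(23):8577–8582

Tropp JA (2009) Column subset selection, matrix factorization, and eigenvalue optimization. In: SODA

van den Brand J, Nanongkai D, Saranurak T (2019) Dynamic matrix inverse: improved algorithms and matching conditional lower bounds. In: FOCS. arXiv:1905.05067
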